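# Estimating the Squared Wasserstein Distance in Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P,Q$ have $\alpha$-Hölder densities on $(0,1)^d$ that are bounded above and below. Jacobs and Phillips estimate $W_2^2(P,Q)$ from samples, with expected error $\varepsilon$, in time $\varepsilon^{-\max(2,\frac{d+1+o(1)}{1+\alpha})}$, using a grid sketch with $\varepsilon^{-d/(1+\alpha)}$ cells. We show that $\log^{O(1)}(1/\varepsilon)$ bits of memory suffice under the same assumptions, and that the runtime can be reduced as well. Our algorithm makes one pass over the samples. It takes the optimal time $O(\varepsilon^{-2})$ when $d<4+2\alpha$, which covers every $\alpha\in(0,1)$ when $d\le4$. Otherwise it takes time $\tilde O(\varepsilon^{-\frac{d+2\alpha}{2+2\alpha}})$. A lower bound shows that, in every dimension, no algorithm with $\varepsilon^{-o(1)}$ bits of memory has a smaller exponent.

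## 1 Introduction

Two unknown distributions $P,Q$ on $(0,1)^d$ are often compared through
$$W_2^2(P,Q)=\inf_{\pi\in\Pi(P,Q)}\mathbb E_{(X,Y)\sim\pi}|X-Y|^2,$$
where $\Pi(P,Q)$ is the set of couplings. The usual estimators store the samples, or a density estimate built from them, and then solve a transport problem. For additive error $\varepsilon$ the stored object has size polynomial in $1/\varepsilon$. This looks hard to avoid, since the optimal map solves a nonlinear equation and depends on both densities everywhere. We show that for Hölder densities it can be avoided. To state this, we add memory to the Computational-Statistical Runtime of Jacobs and Phillips [13].

**Definition 1.1 (CSR with bounded memory).** An algorithm works with words of $O(\log(1/\varepsilon))$ bits. At unit cost it can obtain a random word, or a fresh sample of $P$ or $Q$ to word precision. A sample that is not stored is lost. The algorithm has *CSR $O(f(\varepsilon))$ with $m$ bits* on a class of pairs if it always stops in time $O(f(\varepsilon))$, never holds more than $m$ bits, and its output satisfies
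$$\mathbb E|\hat A(\varepsilon)-W_2^2(P,Q)|\le\varepsilon$$
for every pair in the class.

**Related Work.** Chizat et al. [2] bounded the combined statistical and computational cost of estimators based on entropic regularization. The closest work to ours is [13, Theorem 4.1]. It snaps the samples to a grid of side $\varepsilon^{1/(1+\alpha)}$ and applies an almost-linear time minimum-cost flow algorithm; see Table 1. Douzal et al. [5] study similar questions for sliced distances.

On the statistical side, Hütter and Rigollet [11] found the minimax rates for smooth transport maps. Manole et al. [15] showed on the torus that the distance between two smooth density estimates has error $\varepsilon$ after $\tilde O(\varepsilon^{-\max(2,\frac{d+2\alpha}{2+2\alpha})})$ samples. Their estimator solves a transport problem between density estimates of polynomial size. We attain their sample exponent as a runtime, without forming such estimates.

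Online methods for entropic transport [7, 16] read a stream of samples, but their representations of continuous potentials grow with the stream. For worst-case streams, Indyk [12] approximates $W_1$ within a logarithmic factor in polylogarithmic space. Small-memory inference from independent samples has been studied for entropy [1] and for uniformity testing [4].

*Table 1: Bounds under Assumption 1.2. The first row omits $\varepsilon^{-o(1)}$ factors, and the column for $\mathbb R^d$ omits logarithmic factors.*

| Method | Memory | CSR in $\mathbb R^d$ | in $\mathbb R^2$ | in $\mathbb R^3$ | in $\mathbb R^4$ |
|---|---|---|---|---|---|
| Grid sketch [13] | $\mathrm{poly}(1/\varepsilon)$ | $\varepsilon^{-\max(2,\frac{d+1}{1+\alpha})}$ | $\varepsilon^{-\max(2,\frac3{1+\alpha})}$ | $\varepsilon^{-\frac4{1+\alpha}}$ | $\varepsilon^{-\frac5{1+\alpha}}$ |
| **Theorem 4.1** | $\mathrm{polylog}(1/\varepsilon)$ | $\varepsilon^{-\max(2,\frac{d+2\alpha}{2+2\alpha})}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
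| **Lower bound, Theorem 4.3** | $\mathrm{polylog}(1/\varepsilon)$ | $\varepsilon^{-\max(2,\frac{d+2\alpha}{2+2\alpha})}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

**Contributions.** We reduce the memory of [13] from polynomial to polylogarithmic, and we determine the optimal runtime exponent at that memory. We run their Sample-Sketch-Solve procedure only on a grid of polylogarithmic size. Finer information is recomputed from fresh samples whenever it is needed.

In Section 2 we evaluate the optimal map at any given point, to accuracy $\eta$, in time about $\eta^{-b}$, where $b=\frac{d+2\alpha}{1+\alpha}$. The procedure is recursive. Improving the accuracy by a factor $M$ takes about $M^2$ calls to a procedure that is $M^b$ times cheaper, and $b>2$ when $d\ge3$.

In Section 3 we write $W_2^2$ as a telescoping sum. The term that needs accuracy $\eta$ has an estimator of magnitude about $\eta^2$. It therefore costs about $\eta^{4-b}\varepsilon^{-2}$ to average, and we can stop at $\eta\approx\sqrt\varepsilon$. Section 4 combines these facts and states the lower bound.

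Several tools are borrowed. The averaging is multilevel Monte Carlo [9, 10], and its recursive use is in the spirit of multilevel Picard iteration [6]. Freezing coefficients at fine scales and solving directly at a coarse scale are classical methods for elliptic equations. Reflection was used for transport on the square by Jhaveri [14]. The lower bound adapts the argument of Diakonikolas et al. [4] to a smooth version of Paninski's instances [17].

### 1.1 Preliminaries

We use the hypothesis of [13]. The parameters $d\ge1$, $0<\alpha<1$ and $C>1$ are fixed and known.

**Assumption 1.2.** The pair $P,Q$ is *$(\alpha,C)$-controlled*: the densities $\mu,\nu$ on $(0,1)^d$ take values in $[C^{-1},C]$, and their $\alpha$-Hölder seminorms sum to at most $C$.

Throughout, $X\sim P$ and $Y\sim Q$. The letter $K$ denotes constants that depend only on $d,\alpha,C$, and $\tilde O$ hides powers of $\log(1/\varepsilon)$.

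**Reflection.** If $d<3$, append independent uniform coordinates to all samples until $d=3$. This does not change $W_2$. Next, halve each sample, give its coordinates independent random signs, and regard it as a point of $\mathbb T=\mathbb R^d/\mathbb Z^d$. The new densities are Hölder on $\mathbb T$ and have the same upper and lower bounds.

The second step divides $W_2^2$ by exactly $4$. For one inequality, give both points of a coupled pair the same signs. For the other, fold $\mathbb T$ onto $[0,\frac12]^d$ by the $1$-Lipschitz map $x\mapsto(\operatorname{dist}(x_k,\mathbb Z))_k$. So we describe the algorithm on $\mathbb T$, with $d\ge3$.

**Existing Result 1.3** ([3]; uniform bounds in [15, Proposition 4 and Theorem 5]). *There are $u,v\in C^{2,\alpha}(\mathbb T)$ of norm at most $K$ with the following properties. Put $t=\nabla u$ and $s=\nabla v$. Then $T=\mathrm{Id}+t$ and $S=\mathrm{Id}+s$ are mutually inverse, and their Jacobians have eigenvalues in $[K^{-1},K]$. They are the unique optimal maps from $P$ to $Q$ and from $Q$ to $P$. The fields $t,s$ take values in $[-\frac12,\frac12]^d$, and $W_2^2(P,Q)=\mathbb E|t(X)|^2$.*

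The function $z\mapsto\frac12|z|^2+v(x+z)$ has Hessian $\nabla S(x+z)$ and is minimized at $z=t(x)$. Its minimum value has $x$-gradient $s(T(x))=-t(x)$. After adding a constant to $u$, we therefore have
$$\tfrac12|z|^2+u(x)+v(x+z)\ge K^{-1}|z-t(x)|^2,\quad\text{with equality at }z=t(x),\tag{1}$$
$$|z+s(x+z)|\le K|z-t(x)|.\tag{2}$$

**Parameters.** Put
$$\ell=\lceil\log_2(1/\varepsilon)\rceil,\qquad\delta=2^{-\ell^2},\qquad b=\frac{d+2\alpha}{1+\alpha}=2+\frac{d-2}{1+\alpha},\qquad\Lambda=\ell^{d+7}.$$
We may assume that $\varepsilon$ is below any fixed constant. A *scale* is a number $2^{-n}$ with $n\ge0$ an integer. Define, in order:

- $M=2^q$, the least power of two with $M^{b-2}\ge\ell^9$, and $\kappa=1/(M\ell^2)$;
- $R$, the largest scale with $R^\alpha\le\kappa$;
- $N$, the least positive integer with $N^{-\alpha}R^{-d-1}\le\kappa$, and $\Gamma=N^{d+2}R^{-d-1}$;
- $\eta_j=2^{-j}\ell^{-c_0}$ for $j\ge-q$, and $h_j$, the largest scale with $h_j^{1+\alpha}\le\eta_j/\ell$.

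The numbers $M,1/\kappa,1/R,N,\Gamma$ are $\ell^{O(1)}$ and do not depend on $c_0$. We can thus take the constant $c_0$ so large that, for all $j\ge0$,
$$M\Gamma\eta_0\le\kappa,\qquad h_j<R,\qquad M\eta_j\le\kappa h_j,\qquad\text{and}\quad\Lambda\eta_0^{4-b}\le\ell^{-14}\ \text{ if }b<4.\tag{3}$$
The definition of $h_j$ gives
$$h_j^{2-d}\le K\ell^{d-2}\eta_j^{2-b}.\tag{4}$$
Let $J$ be the least index with $\eta_J^2\le\varepsilon/\ell^3$. We only use $j\le J$. Note that $J<\ell$, and that at most $\ell$ scales lie in $[h_J,1]$.

An error is *negligible* if it is $O(\varepsilon^5)$. All our estimators are bounded by $\varepsilon^{-K}$. Events of probability $\varepsilon^{-K}\delta$ therefore have a negligible effect on their means and second moments. We use exact arithmetic in the description and treat rounding in Section 4.

## 2 Local Evaluation of the Transport Map

In this section we build procedures that evaluate $t$ at one point.

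**Definition 2.1.** A *level-$j$ oracle* takes any $x\in\mathbb T$ and uses stored tables and fresh samples to return $\tau_j(x)\in[-1,1]^d$. Its expected time is at most $\Lambda\eta_j^{-b}$, and
$$\Pr\big(|\tau_j(x)-t(x)|>\eta_j\big)\le\delta.$$

Probabilities here are conditional on the tables, and different calls use independent randomness. Exchanging $P$ and $Q$ in the construction gives oracles $\tau_j'$ for $s$.

Level $0$ is a coarse grid sketch. Its analysis uses the standard stability argument from strong convexity [11, 15].

**Lemma 2.2.** *In time $\ell^{O(1)}$ we can compute a grid of side $\zeta\le\eta_0$ and, for each cell $I$, a vector $z_I\in[-1,1]^d$, a number $p_I$ and a symmetric matrix $H_I$. With probability at least $1-\delta$,*
$$|z_I-t(x)|,\quad|p_I-\mu(x)|,\quad\|H_I-\nabla T(x)\|\ \le\ \eta_0\qquad\text{for all }I\text{ and }x\in I.$$

*Proof.* Let $\zeta$ be a power of $1/4$, chosen below, and let $\xi=\zeta^{d+2}$. Snap $K\ell^2\xi^{-2d-2}$ samples of each measure to the cell centers of the grid of side $\xi$, giving $\hat P,\hat Q$. By Hoeffding's inequality, all cell frequencies are correct within $\xi^{d+1}$ with probability at least $1-\delta$. Then $W_1(\hat P,P)+W_1(\hat Q,Q)\le K\xi$, and $|\hat P(I)-P(I)|\le\xi$ for each cell $I$ of side $\zeta$.

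Compute an optimal plan $\hat\pi$ for $\hat P,\hat Q$ by any polynomial-time method. For a pair $(x,y)$, let $z$ be a shortest displacement from $x$ to $y$. By (1),
$$K^{-1}\int|z-t(x)|^2\,d\hat\pi\le\tfrac12W_2^2(\hat P,\hat Q)+\int u\,d\hat P+\int v\,d\hat Q\le K\xi.$$
The last step holds because the middle expression vanishes for $P,Q$, and $u$, $v$ and the cost are Lipschitz.

Let $z_I$ be the $\hat\pi$-mean of $z$ given $x\in I$. Since $\hat P(I)\ge\zeta^d/K$, we have $|z_I-t(x)|\le K\zeta$ on $I$. The value $p_I=\hat P(I)/\zeta^d$ has error at most $K\zeta^\alpha$. Let $H_I$ be the identity plus the symmetrized matrix of difference quotients of the $z_I$ with step $\sqrt\zeta$. Its error is at most $K\zeta^{\alpha/2}$. A choice with $1/\zeta=\ell^{O(1)}$ makes all errors at most $\eta_0$. ∎

Until Section 4 we assume that this sketch, and the corresponding sketch for $s$, are correct. For $-q\le j\le0$ we set $\tau_j(x)=z_I$ for $x\in I$. We write $x_I$ for the center of $I$.

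Next we average functions of an oracle. An *$r$-integrand* is a random pair $(Z,G)$, with $Z\in\mathbb T$ and $G:[-1,1]^d\to\mathbb R$, such that:

- $|G|\le Kr^{1-d}$ and $\operatorname{Lip}G\le Kr^{-d}$;
- $G\equiv0$ outside an event of probability at most $Kr^d$;
- drawing the pair, recognizing that event and evaluating $G$ take time $K\ell$.

**Lemma 2.3.** *Suppose oracles of all levels up to $i$ are available and $\varepsilon\le\sigma\le\eta_i\le r\le1$. For an $r$-integrand, $\mathbb E\,G(\tau_i(Z))$ has an unbiased estimator with variance at most $K\sigma^2$ and expected time at most*
$$K\ell^3\sigma^{-2}\big(r^{2-d}+\Lambda\eta_i^{2-b}\big).\tag{5}$$

*Proof.* Write
$$\mathbb E\,G(\tau_i(Z))=\mathbb E\,G(\tau_0(Z))+\sum_{1\le k\le i}\mathbb E\big[G(\tau_k(Z))-G(\tau_{k-1}(Z))\big].$$
Estimate the terms by independent running averages, calling the oracles only on the event where $G$ may be nonzero. The first term has second moment at most $Kr^{2-d}$, and we use $\lceil\ell\sigma^{-2}r^{2-d}\rceil$ draws for it. Term $k$ has second moment at most $Kr^{-d}\min(r,\eta_k)^2$, and we use $\lceil\ell\sigma^{-2}r^{-d}\min(r,\eta_k)^2\rceil$ draws. There are at most $\ell$ terms, so the total variance is at most $K\sigma^2$.

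All numbers inside the ceilings are at least $1$. The draws and evaluations take time $K\ell^3\sigma^{-2}r^{2-d}$. Term $k$ makes at most $K\ell\sigma^{-2}\eta_k^2$ oracle calls in expectation. Since $b>2$, the calls take expected time
$$K\ell\sigma^{-2}\Lambda\sum_{1\le k\le i}\eta_k^{2-b}\le K\ell\sigma^{-2}\Lambda\eta_i^{2-b}.\qquad∎$$

The extent to which an oracle fails to transport $P$ to $Q$ is measured by
$$\operatorname{Res}_i(g)=\mathbb E\,g(X+\tau_i(X))-\mathbb E\,g(Y).$$

**Corollary 2.4.** *In the setting of Lemma 2.3, let $g\in C^1(\mathbb T)$ be computable in time $K\ell$, with $|g|\le Kr^{1-d}$ and $|\nabla g|\le Kr^{-d}$. Suppose we know a point $x_0$ such that $g$ is supported within distance $Kr$ of $T(x_0)$. Then $|\operatorname{Res}_i(g)|\le K\eta_i$. Moreover, $\operatorname{Res}_i(g)$ can be estimated with negligible bias and variance $K\sigma^2$ in expected time (5). The time bound holds even if $x_0$ is wrong.*

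*Proof.* Since $S$ is Lipschitz, there is a cube $E$ of side $Kr$ around $x_0$ such that $g(T(x)+e)=0$ whenever $x\notin E$ and $|e|\le\eta_i$. Inserting the factor $1_E(X)$ in the first term of $\operatorname{Res}_i(g)$ thus changes it negligibly. As $\mathbb E g(Y)=\mathbb E g(T(X))$, we get $|\operatorname{Res}_i(g)|\le KP(E)r^{-d}\eta_i\le K\eta_i$, up to a negligible term.

For the estimator, apply Lemma 2.3 to $Z=X$ and $G(z)=1_E(X)g(X+z)$. Then subtract an average of $\lceil\sigma^{-2}r^{2-d}\rceil$ copies of $g(Y)$. ∎

Subtracting a suitable residual removes most of the bias of an oracle. For a vector field $V$ and a function $g\in C^1(\mathbb T)$, with $|V|,|\nabla g|\le\varepsilon^{-K}$, define a corrected integral and its *defect* by
$$\Phi_i(V,g)=\int_{\mathbb T}V(x)\cdot\mathbb E\tau_i(x)\,dx-\operatorname{Res}_i(g),$$
$$\operatorname{def}_i(V,g)=\int_{\mathbb T}\sup_{|e|\le\eta_i}\big|V(x)-\mu(x)\nabla g(T(x)+e)\big|\,dx.$$

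**Lemma 2.5.** *Up to a negligible error, $\big|\Phi_i(V,g)-\int V\cdot t\big|\le\eta_i\operatorname{def}_i(V,g)$.*

*Proof.* Put $e=\tau_i(x)-t(x)$. Since $\mathbb Eg(Y)=\mathbb Eg(T(X))$, the difference equals
$$\int_{\mathbb T}\mathbb E\int_0^1\big(V(x)-\mu(x)\nabla g(T(x)+\lambda e)\big)\cdot e\;d\lambda\,dx.$$
For each $x$ we have $|e|\le\eta_i$ except with probability $\delta$. ∎

We can now construct the oracles.

**Theorem 2.6.** *In expected time $\tilde O(\varepsilon^{-b/2})$ we can compute tables which, with probability $1-\ell^{O(1)}\delta$, support oracles of all levels $j\le J$. The tables, their construction and each oracle call use $\ell^{O(1)}$ words.*

*Proof.* We use induction on $j\ge1$. Put $i=j-q$, so that $\eta_i=M\eta_j$ and $\kappa\eta_i=\eta_j/\ell^2$. There are four phases. The first splits a coordinate of $t(x_0)$ into integrals $\int V\cdot t$. The next two find, for each $V$, a function $g$ with $\operatorname{def}_i(V,g)\le K\kappa$. The last bounds the error and the resources.

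**Phase 1: Splitting into scales.** Fix a query $x_0$ in a cell $I$, and a coordinate $k$. Write $H=H_I$ and $p=p_I$. Let
$$\theta(x)=c_d\sqrt{\det H}\,(1-x^\top Hx)_+^3,\qquad\theta_r(x)=r^{-d}\theta(x/r),\qquad\bar t_r(y)=\int\theta_r(x)\,t_k(y+x)\,dx,$$
where $c_d$ makes $\int\theta=1$. Since $\theta$ is even and $t\in C^{1,\alpha}$, we have $|\bar t_r-t_k|\le Kr^{1+\alpha}$. Summing over scales,
$$t_k(x_0)=\bar t_R(x_I)+\big[\bar t_R(x_0)-\bar t_R(x_I)\big]+\sum_{h_j\le r<R}\big[\bar t_r(x_0)-\bar t_{2r}(x_0)\big]+O(\eta_j/\ell).\tag{6}$$
The kernels have supports of diameter at most $KR<\frac12$, so we may regard them as functions on $\mathbb T$.

The first bracket is $\int V\cdot t$ for $V=(\theta_R(\cdot-x_0)-\theta_R(\cdot-x_I))\mathbf e_k$. With $g=0$, the defect is $\|V\|_{L^1}\le K\zeta/R\le K\kappa$.

**Phase 2: Fine scales.** Let $h_j\le r<R$, and put
$$F_r(x)=x\int_r^{2r}\theta_\rho(x)\,\frac{d\rho}\rho=r^{1-d}F_1(x/r).$$
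The field $F_1$ is compactly supported, has $C^2$ norm at most $K$, and equals $x$ times a piecewise polynomial in $\sqrt{x^\top Hx}$. We use two properties.

- **[P1]** $\operatorname{div}F_r=\theta_r-\theta_{2r}$, because $\rho\,\partial_\rho\theta_\rho=-\operatorname{div}(x\theta_\rho)$.
- **[P2]** $\nabla(HF_r)_k=H\partial_kF_r$. Indeed, $HF_r$ is $Hx$ times a function of $x^\top Hx$, so it is a gradient.

Call the level-$i$ oracle once, and set $y_0=x_0+\tau_i(x_0)$. Suppose that this call is accurate, so that $|y_0-T(x_0)|\le\eta_i$. Define
$$V(x_0+x)=\partial_kF_r(x),\qquad g(y_0+y)=p^{-1}(HF_r)_k(H^{-1}y).$$
Since $t=\nabla u$, two integrations by parts and [P1] give
$$\int V\cdot t=\int\operatorname{div}F_r(x)\,\partial_ku(x_0+x)\,dx=\bar t_r(x_0)-\bar t_{2r}(x_0).$$
By [P2], $\nabla g(y_0+y)=p^{-1}(\partial_kF_r)(H^{-1}y)$. By (3), $\eta_i\le\kappa r$. In particular, $g$ satisfies the hypotheses of Corollary 2.4.

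As $S$ is Lipschitz, the integrand of the defect vanishes at $x_0+x$ unless $|x|\le Kr$. For such $x$ and for $|e|\le\eta_i$,
$$|T(x_0+x)+e-y_0-Hx|\le K(r^{1+\alpha}+\eta_0r+\eta_i)\le K\kappa r,$$
$$|\mu(x_0+x)/p-1|\le K(r^\alpha+\eta_0)\le K\kappa.$$
The field $\partial_kF_r$ is bounded by $Kr^{-d}$ and is $Kr^{-d-1}$-Lipschitz. Hence the integrand is at most $K\kappa r^{-d}$, and $\operatorname{def}_i(V,g)\le K\kappa$.

**Phase 3: The coarse scale.** We have $\bar t_R(x_I)=\int V_0\cdot t$, where $V_0=\theta_R(\cdot-x_I)\mathbf e_k$ and $\|V_0\|_{C^1}\le KR^{-d-1}$. There are only $\ell^{O(1)}$ pairs $(I,k)$, so we estimate these values once for level $j$ and store them.

The matrix field $A=\mu\,(\nabla T)^{-1}$ is symmetric, uniformly elliptic and bounded in $C^{0,\alpha}$. Let $w$ be the mean-zero weak solution of
$$\operatorname{div}(A\nabla w)=\operatorname{div}V_0\quad\text{on }\mathbb T.$$
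The energy estimate and the interior Schauder estimate for equations in divergence form [8, Chapter 8] give $\|w\|_{C^{1,\alpha}}\le K\|V_0\|_{C^{0,\alpha}}$. Put $g^*=w\circ S$ and $D^*=V_0-A\nabla w$. Since $\nabla g^*\circ T=(\nabla T)^{-1}\nabla w$, we obtain
$$V_0=D^*+\mu\,\nabla g^*\circ T,\qquad\operatorname{div}D^*=0,\qquad\|g^*\|_{C^{1,\alpha}}+\|D^*\|_{C^{0,\alpha}}\le KR^{-d-1}.$$

To compute a substitute, we seek a trigonometric polynomial $g$ and a trigonometric vector field $D$, of degree at most $N$ in each variable, such that:

1. $\operatorname{div}D=0$, and all real Fourier coefficients are at most $K_1R^{-d-1}$ in absolute value;
2. $\|V_0(x_{I'})-D(x_{I'})-p_{I'}\nabla g(x_{I'}+z_{I'})\|_\infty\le K_2\kappa$ for every cell $I'$.

This is a linear program of size $\ell^{O(1)}$. Condition 1 implies $\|g\|_{C^2}+\|D\|_{C^1}\le K\Gamma$. So for $x\in I'$ and $|e|\le\eta_i\le M\eta_0$, the vector in condition 2 differs from
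$$V_0(x)-D(x)-\mu(x)\nabla g(T(x)+e)$$
by at most $K\Gamma M\eta_0\le K\kappa$. Every solution therefore has $\operatorname{def}_i(V_0-D,g)\le K\kappa$.

The same comparison shows that the program is feasible. The tensor-product Fejér means of $g^*,D^*$ satisfy condition 1 for a suitable $K_1$. They approximate $\nabla g^*$ and $D^*$ uniformly within $KN^{-\alpha}R^{-d-1}\le K\kappa$. They thus satisfy condition 2, with slack, for a suitable $K_2$.

Since $t$ is a gradient, $\int(V_0-D)\cdot t=\bar t_R(x_I)$. By Lemma 2.5, $\Phi_i(V_0-D,g)$ is within $K\eta_j/\ell^2$ of this value. After division by $\Gamma$, its three terms are expectations of $1$-integrands, except that an evaluation now takes time $\ell^{O(1)}$. Apply Lemma 2.3 with $\sigma=\eta_j/(\ell\Gamma)$, and store the median of $K\ell^2$ runs. The stored value has error at most $K\eta_j/\ell$ except with probability $\delta$. The whole table for level $j$ takes expected time $\ell^{O(1)}\eta_j^{-b}$.

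**Phase 4: Error, time and memory.** One *run* makes the call for $y_0$, estimates $\Phi_i(V,g)$ independently for each bracket in (6), and adds the stored value. We use $\sigma=\eta_j/\ell$. The residuals are estimated by Corollary 2.4. Each $V$ is bounded by $Kr^{-d}$ and supported in a cube $E$ of side $Kr$, where $r=R$ for the first bracket. Thus $\int V\cdot\mathbb E\tau_i$ is the expectation of a $1$-integrand, with $Z$ uniform on $E$ and $G(z)=\operatorname{vol}(E)\,V(Z)\cdot z$.

There are at most $\ell$ brackets. By Lemma 2.5, each has bias at most $K\kappa\eta_i=K\eta_j/\ell^2$. Given an accurate $y_0$, a run therefore estimates $t_k(x_0)$ with bias at most $K\eta_j/\ell$ and variance at most $K\eta_j^2/\ell$. By Chebyshev's inequality, its error is at most $\eta_j/(2d)$ with probability at least $3/4$. For each $k$ we take the median of $K\ell^2$ runs and clip it to $[-1,1]$. The resulting vector $\tau_j(x_0)$ has error at most $\eta_j/2$ except with probability $\delta$.

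This uses $K\ell^3$ estimates and $K\ell^2$ direct calls at level $i$. By (4) and (5), the expected time is at most
$$K\ell^8\eta_j^{-2}\big(h_j^{2-d}+\Lambda\eta_i^{2-b}\big)\le K\ell^8\big(\ell^{d-2}+\Lambda M^{2-b}\big)\eta_j^{-b}\le\frac K\ell\,\Lambda\eta_j^{-b}.$$
Here $K$ does not depend on $j$, so the induction closes once $\ell\ge K$. This time bound does not require the stored values to be accurate. Summing the table costs over $j\le J$ gives $\tilde O(\eta_J^{-b})=\tilde O(\varepsilon^{-b/2})$.

Finally, execute all calls depth first. An active call holds its query, one current sample, counters, running sums and $K\ell^2$ candidates for medians. The recursion has depth at most $\ell$, and there are at most $\ell$ tables. The memory is $\ell^{O(1)}$ words. ∎

## 3 Estimating the Cost from the Oracles

The value $\mathbb E|\tau_j(X)|^2$ is only guaranteed to be within $K\eta_j$ of $W_2^2$. To make the error quadratic in $\eta_j$, we use the Lagrangian of the transport problem,
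$$L(\tau,f)=\mathbb E\big[\tfrac12|\tau(X)|^2+f(X+\tau(X))\big]-\mathbb Ef(Y).$$
It is affine in $f$ and in the law of $\tau(x)$. This lets us work with a random map and with unbiased estimates of a potential that is never stored.

**Lemma 3.1.** *If $f\in C^1(\mathbb T)$ and $\|\nabla f-s\|_\infty\le K\ell\eta_j$, then $|L(\tau_j,f)-\frac12W_2^2(P,Q)|\le K\ell\eta_j^2$.*

*Proof.* Since $T(X)\sim Q$, we have $L(t,f)=\frac12W_2^2(P,Q)$. By (2), the gradient of $z\mapsto\frac12|z|^2+f(x+z)$ is at most $K\ell\eta_j$ on the ball of radius $\eta_j$ around $t(x)$. The vector $\tau_j(x)$ lies in that ball except with probability $\delta$. ∎

We approximate $v$ by a standard spline expansion. Let $\mathcal G_r=r\mathbb Z^d/\mathbb Z^d$. For $\gamma\in\mathcal G_r$, let $B_{r,\gamma}$ be the periodized tensor-product cubic B-spline with knot spacing $r$, centered at $\gamma$. It is bounded by $1$, has gradient at most $K/r$, and is supported within distance $Kr$ of $\gamma$.

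**Lemma 3.2.** *With convergence in $C^1$,*
$$v=\mathrm{const}+\sum_{\text{scales }r\le1/2}\ \sum_{\gamma\in\mathcal G_r}a_{r,\gamma}B_{r,\gamma},\qquad|a_{r,\gamma}|\le Kr^{2+\alpha}.$$
*Moreover, $a_{r,\gamma}=r\,\mathbb E[\omega\cdot s(Z)]$. Here $Z$ is uniform on an edge chosen at random from $O(1)$ explicit edges of $\mathcal G_r$, and $\omega$ is a known vector attached to that edge, with $|\omega|\le K$.*

*Proof.* Work on $\mathbb R^d$. Let $\mathcal Q_rv$ be the spline whose B-spline coefficients are obtained by applying the stencil $\frac16(-1,8,-1)$, in each coordinate, to the values of $v$ on $r\mathbb Z^d$. This local operator reproduces quadratic polynomials. Taylor's theorem therefore gives $\mathcal Q_rv\to v$ in $C^1$. By periodicity, $\mathcal Q_1v$ is constant.

A B-spline of spacing $2r$ is a fixed finite combination of B-splines of spacing $r$. Each coefficient $a_{r,\gamma}$ of $\mathcal Q_rv-\mathcal Q_{2r}v$ is thus a bounded combination of $O(1)$ grid values of $v$ near $\gamma$. By linear independence of B-splines, this combination vanishes on quadratics, which gives $|a_{r,\gamma}|\le Kr^{2+\alpha}$. Since it vanishes on constants, it is also a bounded combination of $O(1)$ differences
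$$v(y+r\mathbf e_k)-v(y)=r\int_0^1s_k(y+\lambda r\mathbf e_k)\,d\lambda.\qquad∎$$

We define estimators $\hat a^j_{r,\gamma}$ as follows.

- If $r<h_j$, set $\hat a^j_{r,\gamma}=0$.
- If $r\ge h_j$ and $j\ge1$, estimate $\mathbb E[\omega\cdot\tau'_j(Z)]$ as a $1$-integrand by Lemma 2.3 with $\sigma=\eta_j$, and multiply by $r$.
- If $r\ge h_0$ and $j=0$, use a deterministic Riemann sum for $r\,\mathbb E[\omega\cdot\tau'_0(Z)]$, with $\lceil1/\eta_0\rceil$ points on each edge.

In every case,
$$\mathbb E|\hat a^j_{r,\gamma}-a_{r,\gamma}|^2\le Kr^2\eta_j^2.\tag{7}$$
Put
$$f_j=\sum_{r,\gamma}\big(\mathbb E\hat a^j_{r,\gamma}\big)B_{r,\gamma},\qquad\hat s_j(y)=\sum_{r,\gamma}\hat a^j_{r,\gamma}\nabla B_{r,\gamma}(y),\qquad L_j=L(\tau_j,f_j).$$
Evaluating $\hat s_j(y)$ needs at most $K\ell$ coefficients, which we estimate afresh each time. The scales $r<h_j$ contribute at most $Kh_j^{1+\alpha}$ to $s(y)$. Hence (7) gives
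$$\mathbb E\hat s_j(y)=\nabla f_j(y),\qquad\mathbb E|\hat s_j(y)-s(y)|^2\le K\ell^2\eta_j^2.\tag{8}$$
In particular, Lemma 3.1 applies to $f_j$.

**Theorem 3.3.** *For $1\le j\le J$, the difference $L_j-L_{j-1}$ has an estimator with negligible bias and second moment at most $K\ell^2\eta_j^4$. It takes expected time $K\ell^4\Lambda\eta_j^{-b}$ and uses $\ell^{O(1)}$ words.*

*Proof.* We change the map first and the potential second, and add the two estimators.

**Phase 1: Changing the map.** Draw $X$, and make calls $z_1=\tau_j(X)$ and $z_0=\tau_{j-1}(X)$. Choose $z$ uniformly on the segment between them, and return
$$\big(z+\hat s_{j-1}(X+z)\big)\cdot(z_1-z_0).$$
By (8) and the fundamental theorem of calculus, the mean is $L(\tau_j,f_{j-1})-L(\tau_{j-1},f_{j-1})$. Except with probability $2\delta$, both $|z_1-z_0|$ and $|z-t(X)|$ are at most $3\eta_j$. By (2) and (8), the second moment is at most $K\ell^2\eta_j^4$.

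**Phase 2: Changing the potential.** Put $g_{r,\gamma}=r^{1-d}B_{r,\gamma}$. Since $|\mathcal G_r|=r^{-d}$,
$$L(\tau_j,f_j)-L(\tau_j,f_{j-1})=\operatorname{Res}_j(f_j-f_{j-1})=\sum_{h_j\le r\le1/2}\frac1{|\mathcal G_r|}\sum_{\gamma\in\mathcal G_r}\frac{\mathbb E[\hat a^j_{r,\gamma}-\hat a^{j-1}_{r,\gamma}]}r\operatorname{Res}_j(g_{r,\gamma}).$$
For each scale $r$, choose one $\gamma$ uniformly and estimate the two factors independently.

For the first factor use $(\hat a^j_{r,\gamma}-\hat a^{j-1}_{r,\gamma})/r$. By (7), its second moment is at most $K\eta_j^2$. For the second factor, set $x_0=\gamma+\tau'_j(\gamma)$. Except with probability $\delta$, we have $|T(x_0)-\gamma|\le K\eta_j\le Kr$. Corollary 2.4 with $\sigma=\eta_j$ then gives negligible bias and second moment at most $K\eta_j^2$.

These bounds hold for every $\gamma$. Each product thus has second moment at most $K\eta_j^4$, and their sum has second moment at most $K\ell^2\eta_j^4$.

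The two phases use $K\ell$ estimates and oracle calls, one after another. By (4) and (5), each takes expected time at most $K\ell^3\Lambda\eta_j^{-b}$. ∎

## 4 A Polylogarithmic Memory CSR Algorithm for $W_2^2$

We now average the estimators of Theorem 3.3, using the oracles of Theorem 2.6.

**Theorem 4.1.** *Fix $d\ge1$, $0<\alpha<1$ and $C>1$. There is a one-pass algorithm with $\log^{O(1)}(1/\varepsilon)$ bits of memory such that, for all $(\alpha,C)$-controlled $P,Q$ on $(0,1)^d$,*
$$\mathbb E|\hat A(\varepsilon)-W_2^2(P,Q)|\le\varepsilon.$$
*Its worst-case time, including sampling, is*
$$O(\varepsilon^{-2})\quad\text{if }d<4+2\alpha,\qquad\qquad\tilde O\Big(\varepsilon^{-\frac{d+2\alpha}{2+2\alpha}}\Big)\quad\text{if }d\ge4+2\alpha.$$

*Proof.* Pass to the torus as in Section 1.1. The two cases are $b<4$ and $b\ge4$. Compute the sketches of Lemma 2.2 for $t$ and $s$, and suppose that they are correct. They determine $\tau_0$, $f_0$ and $L_0$. We estimate $L_0$ and $\frac12W_2^2-L_0$ separately.

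**The main term.** The function $f_0$ is a polynomial of bounded degree on each cell of side $h_0$. We tabulate its $\ell^{O(1)}$ pieces. A copy of
$$U=\tfrac12|\tau_0(X)|^2+f_0(X+\tau_0(X))-f_0(Y)$$
then takes time $O(1)$, and $|U|\le K$. The average $\bar U$ of $n=\lceil K\varepsilon^{-2}\rceil$ copies satisfies $\mathbb E|\bar U-L_0|\le\varepsilon/16$.

**The correction.** A *trial* first builds the tables of Theorem 2.6 for $t$ and $s$. For each $1\le j\le J$ it averages $n_j=\lceil\ell^7\eta_j^4\varepsilon^{-2}\rceil$ copies of the estimator in Theorem 3.3. It returns the sum of these averages.

Given correct tables, the sum has mean $L_J-L_0$ up to a negligible error, and its variance is at most
$$\sum_jK\ell^2\eta_j^4/n_j\le K\varepsilon^2/\ell^4.$$
Lemma 3.1 gives $|L_J-\frac12W_2^2|\le K\ell\eta_J^2\le K\varepsilon/\ell^2$. A trial therefore estimates $\frac12W_2^2-L_0$ within $\varepsilon/\ell$ with probability at least $9/10$. Its expected time is at most
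$$K\ell^{11}\Lambda\,\varepsilon^{-2}\sum_{j=1}^J\eta_j^{4-b}+\tilde O(\varepsilon^{-b/2}).\tag{9}$$
If $b<4$, this is $O(\varepsilon^{-2}/\ell^3)$ by (3). If $b\ge4$, it is $\tilde O(\varepsilon^{-b/2})$, because $\eta_J^2\ge\varepsilon/(4\ell^3)$.

Abort a trial, returning $0$, if it exceeds ten times the bound (9). It still succeeds with probability at least $4/5$. Let $\hat\Delta$ be the median of $K\ell^2$ trials. Its error is at most $\varepsilon/\ell$ except with probability $\delta$. Its worst-case time is $O(\varepsilon^{-2}/\ell)$ if $b<4$, and $\tilde O(\varepsilon^{-b/2})$ otherwise.

**The output.** Return $8(\bar U+\hat\Delta)$, clipped to $[0,d]$. The factor $8$ accounts for the $\frac12$ in $L$ and for the reflection. If the sketches are wrong, we enforce the time and memory bounds by stopping. The expected error is at most $\varepsilon/2+8\varepsilon/\ell+K\delta\le\varepsilon$. The trials run one after another, so the memory is $\ell^{O(1)}$ words.

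**Rounding.** Use words of $K\ell$ bits. The linear programs in Theorem 2.6 have slack in condition 2, so their data may be rounded before they are solved exactly in time $\ell^{O(1)}$. Every oracle first truncates its query to word precision. Since $t$ is Lipschitz, the gap between $\eta_j/2$ and $\eta_j$ absorbs this error.

We take $\tau_j$, $\tau'_j$ and $\hat a^j_{r,\gamma}$ to be the implemented procedures. This is allowed because the analysis uses only their error and time bounds. Each query to an oracle of positive level is a sample, a point of word precision, or a uniform point of a box or an edge. We choose these boxes, and the cubes in Corollary 2.4, with corners of word precision and side lengths that are scales. Truncated queries can then be generated with exactly the right law, and membership in the cubes is decided exactly.

The remaining functions are explicit and $\varepsilon^{-K}$-Lipschitz. They need only arithmetic and square roots, apart from the trigonometric functions used to build the tables. Given the oracle answers, rounding thus changes each estimate negligibly. These errors do not accumulate over levels, because Definition 2.1 is established anew at each level. The memory is therefore $\ell^{O(1)}$ bits. ∎

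When $d<4+2\alpha$, the correction uses only a vanishing fraction of the samples. As a result, the limiting variance is the one that Manole et al. [15] obtain, and prove efficient in their setting, for estimators with unrestricted memory.

**Corollary 4.2.** *Let $d<4+2\alpha$, and let $n=\Theta(\varepsilon^{-2})$ be as above. The algorithm draws $(1+o(1))n$ samples from each measure. As $\varepsilon\to0$,*
$$\sqrt n\,\big(\hat A(\varepsilon)-W_2^2(P,Q)\big)\ \Rightarrow\ \mathcal N\big(0,\ \operatorname{Var}_P\varphi+\operatorname{Var}_Q\psi\big),$$
*where $(\varphi,\psi)$ are optimal dual potentials for the cost $|x-y|^2$ on the cube.*

*Proof.* The sketches and the correction use $O(n/\ell)$ samples. With probability tending to $1$, the sketches are correct and the correction has error at most $\varepsilon/\ell=o(n^{-1/2})$.

On the torus, (8) and the equality case of (1) give $|U+u(X)+v(Y)|\le K\ell\eta_0\to0$. Conditional on the sketches, $\sqrt n(\bar U-L_0)$ therefore differs by $o(1)$ in $L^2$ from the centered, normalized sum of the values $-u(X)-v(Y)$. The central limit theorem applies to that sum.

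By uniqueness, $u$ and $v$ are even in each coordinate and do not depend on appended coordinates. On the cube, put $\varphi(x)=-8u(x/2)$ and $\psi(y)=-8v(y/2)$. By (1), $\varphi(x)+\psi(y)\le|x-y|^2$ and $\int\varphi\,dP+\int\psi\,dQ=W_2^2(P,Q)$. So these potentials are optimal, and the limiting variance is as stated. ∎

### 4.1 Optimality

The following bound holds even if computation is free and samples are seen exactly. It is proved in Appendix A.

**Theorem 4.3.** *Suppose an algorithm draws at most $n$ samples, retains at most $m\ge1$ bits between draws, and has expected error at most $\varepsilon$ on all $(\alpha,C)$-controlled pairs on $(0,1)^d$. Then, for sufficiently small $\varepsilon$,*
$$n=\Omega\Big(\varepsilon^{-2}+\frac1m\,\varepsilon^{-\frac{d+2\alpha}{2+2\alpha}}\Big).$$

Together with Theorem 4.1, this gives the following.

**Corollary 4.4.** *For $d<4+2\alpha$, the optimal CSR is $\Theta(\varepsilon^{-2})$, and polylogarithmic memory suffices to attain it. For every $d$, the optimal CSR exponent among algorithms with $\varepsilon^{-o(1)}$ bits is $\max\big(2,\frac{d+2\alpha}{2+2\alpha}\big)$.*

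## 5 Limitations

The power of the logarithm in the memory bound is large, and it grows as $d$ increases or $\alpha$ decreases. We do not claim that the algorithm is practical as written. It uses both parts of Assumption 1.2, so it does not improve the bound of [13] for arbitrary distributions. For $d>4+2\alpha$ we prove optimality only under the memory restriction, and we do not determine the tradeoff for polynomial memory.

## A Sample-Memory Lower Bound for $W_2^2$

*Proof of Theorem 4.3.* We work on the original cube, and $Q$ is always uniform. Suppose that the values of $W_2^2$ under two hypotheses are separated by a gap of $8\varepsilon$. By Markov's inequality, thresholding the output in the middle of the gap errs with probability at most $1/4$ under each hypothesis. The two laws of the output then have total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$.

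**The first term.** Let $P_a$ have density $1+a(2x_1-1)$. Its first marginal has distribution function $F(x)=x+a(x^2-x)$, so
$$W_2^2(P_a,Q)=\int_0^1(F(x)-x)^2F'(x)\,dx=\frac{a^2}{30}.$$
Take $a=c$ and $a=c+K\varepsilon$, with $c$ a small constant and $K$ large. Both pairs are controlled, and their values differ by at least $8\varepsilon$. One draw contributes divergence $O(\varepsilon^2)$, so the chain rule gives $n=\Omega(\varepsilon^{-2})$.

**The second term.** Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $\int\chi=0$ and $|\chi|\le1$. For a scale $h$, let $\chi_k(x)=\chi(x/h-k)$ be its $h^{-d}$ disjointly supported copies in the cube. For signs $\beta=(\beta_k)$, let $P_\beta$ have density
$$1+a\sum_k\beta_k\chi_k,\qquad a=ch^\alpha.$$
The values of this density at $x$ and $y$ differ by at most $Ka\min(1,|x-y|/h)\le Kc|x-y|^\alpha$. So $(P_\beta,Q)$ is controlled when $c$ is small. Testing against the $K/h$-Lipschitz function $\sum_k\beta_k\chi_k$ gives
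$$W_2(P_\beta,Q)\ge W_1(P_\beta,Q)\ge ah/K.$$
Choose $h=\Theta(\varepsilon^{1/(2+2\alpha)})$ so that $W_2^2(P_\beta,Q)\ge8\varepsilon$ for all $\beta$. The null hypothesis is $P=Q$. The alternative is $P=P_\beta$, with $\beta$ uniformly random.

We may assume that exactly $n$ draws are made, and that the state $\Sigma_i$ after $i$ draws records which measure is sampled next. This adds $O(1)$ bits. Under the alternative, put $\bar\beta_k=\mathbb E[\beta_k\mid\Sigma_i]$. Writing $\mathrm I$ for mutual information, Pinsker's inequality and the independence of the signs give
$$\tfrac12\sum_k\mathbb E\bar\beta_k^{\,2}\le\sum_k\mathrm I(\beta_k;\Sigma_i)\le\mathrm I(\beta;\Sigma_i)\le Km.$$

Given $\Sigma_i$, a new sample of $P$ has density $1+a\sum_k\bar\beta_k\chi_k$. Its divergence from the uniform law is at most its $\chi^2$-divergence, which is at most $a^2h^d\sum_k\bar\beta_k^{\,2}$. A sample of $Q$ has divergence zero.

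By the chain rule and data processing, each draw increases the divergence of the alternative law of the state from its null law by at most $Ka^2h^dm$. This divergence starts at $0$ and must reach $1/2$. Hence
$$nm\ge\frac1{Ka^2h^d}=\Omega\big(h^{-d-2\alpha}\big)=\Omega\Big(\varepsilon^{-\frac{d+2\alpha}{2+2\alpha}}\Big).\qquad∎$$
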